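# A Randomized 1.94-Approximation for the Cardinality Joint Replenishment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** In the joint replenishment problem, known demands for several item types must be met on time at minimum setup and holding cost. In the cardinality case, the setup cost of an order is a nondecreasing concave function of the number of item types in it. Cheung, Elmachtoub, Levi and Shmoys gave a 5-approximation algorithm for this case. We give a randomized polynomial-time algorithm whose expected cost is at most 1.94 times the optimum, for the same nonnegative, monotone holding costs. The guarantee extends to weighted item types and to concave functions that change from period to period. The degree of the polynomial is very large.

We also consider monotone submodular setup costs, identical in all periods, that depend only on how many item types are ordered from each of $k\ge3$ categories. For these costs, and for the weighted decomposable costs of Levi, Perakis and Zhang, we obtain an approximation ratio of $O(\log\log k)$. Their ratio is $8k+1$.

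**Keywords** Inventory Management · Approximation Algorithm · Concave Cost · Joint Replenishment Problem

## 1 Introduction

A firm that stocks many products can often save money by ordering several of them together, since they then share a truck or a machine setup. Some products will arrive earlier than needed and must be stored. The *joint replenishment problem (JRP)* models this tradeoff. There are $N$ item types with known demands over $T$ periods, and each demand must be ordered by its due date. An order incurs a setup cost that depends on the set of item types in it. A demand incurs a nonnegative holding cost that can only grow when it is ordered earlier.

Cheung et al. (2016) studied monotone submodular setup costs in this model. Their main theorem, Theorem 4, concerns the *cardinality JRP*, where a set $S$ costs $g(|S|)$ for a nondecreasing concave function $g$. It gives an approximation ratio of 5.

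We lower this ratio to 1.94, in expectation. Our algorithm also handles the cost $g_s(\sum_{i\in S}w_i)$, where the weights $w_i$ are positive and each period $s$ has its own nondecreasing concave function $g_s$. Its running time is polynomial, but the exponent is far too large for practical use.

The algorithm treats each linear piece of $g_s$ as an ordering mode with a fixed cost and a price per unit of weight. Once the open orders are chosen, the item types can be scheduled independently. We open two sets of orders. The first is a random sample from a linear programming solution. The second serves the demands for which the sample turns out badly, and it is found by a dynamic program. That program cannot track the schedule of every item type, so it minimizes an upper bound on their costs. The bound comes from an online packing algorithm that sees the modes in increasing order of price. We restart the online algorithm periodically, which keeps the number of states polynomial.

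Our second result concerns setup costs that are the same in every period and treat the item types through $k\ge3$ categories. We allow any monotone submodular function of the number of item types ordered from each category. We also allow any smooth monotone function of the category weights that has diminishing returns. For both classes we obtain a ratio of $O(\log\log k)$ by reducing the problem to instances with fewer than $k^2$ periods.

### 1.1 Literature Review

The single-item problem is solved by dynamic programming (Wagner and Whitin (1958)). The additive JRP, with one joint cost and a separate cost for each item type, is NP-hard (Arkin et al. (1989)). Levi et al. (2006), Levi et al. (2008) and Bienkowski et al. (2014) obtained ratios of 2, 1.8 and 1.791 for it. We do not improve on 1.791 for this special case of our weighted model.

For general monotone submodular costs, Cheung et al. (2016) proved a ratio of $O(\log NT)$. Nagarajan and Shi (2016) obtained $O(\log T/\log\log T)$ for polynomial holding costs, and Bosman and Olver (2020) obtained $O(\log\log\min\{N,T\})$ without that restriction. Besides the 5-approximation, the work closest to ours is that of Levi et al. (2026). They introduced the weighted model with $k$ categories and proved a ratio of $8k+1$, which is 9 for a concave function of total weight. We know of no earlier ratio below 5 for the cardinality JRP.

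Several of our tools have precedents. Katz et al. (2005) use dynamic programming for the related problem of stabbing segments with rays. Our packing rule adapts online budgeted allocation (Kalyanasundaram and Pruhs (2000), Mehta et al. (2007), Devanur and Jain (2012)), and the restarts use the shifting technique of Hochbaum and Maass (1985). Random opening with a backup solution appears in Chudak and Shmoys (2003), and reverse deletion in Goemans and Williamson (1995). Bienkowski et al. (2015) place orders by taking independent random steps along a fractional solution.

Section 2 treats the cardinality JRP, Section 3 treats several categories, and Section 4 concludes.

## 2 Cardinality Joint Replenishment Problem

### 2.1 Model

Let $\mathcal D$ be the set of demand points $(i,t)$. Serving $(i,t)$ from period $s\le t$ costs $H^i_{st}\ge0$, which is nonincreasing in $s$. Ordering a nonempty set $S$ in period $s$ costs
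$$K_s(S)=g_s\Big(\sum_{i\in S}w_i\Big).$$
Here $w_i>0$, and $g_s$ is the minimum of a given list of affine functions $a+bx$ with $a,b\ge0$. All data are rational. Each $K_s$ is subadditive, so orders in the same period can be merged at no extra cost.

The cardinality JRP, with $g(0)=0$, is the case $w_i=1$ in which the list consists of the lines through $(n-1,g(n-1))$ and $(n,g(n))$ for $n=1,\dots,N$.

We first restate the problem. Let $\eta=10^{-4}$, and round every positive slope up to an integer power of $1+\eta$. Let $b_1<\dots<b_M$ be all the resulting slopes, and put $b_0=0$. An *order* is a pair $p=(s,j)$ such that $g_s$ has a piece with rounded slope $b_j$. Its *mode* is $j(p)=j$, and its opening cost $a_p$ is the least intercept of such a piece.

Next we express holding costs through intervals of periods. For $(i,t)\in\mathcal D$, define the penalties
$$\pi^i_{[s,t]}=H^i_{s-1,t}-H^i_{st}\quad(2\le s\le t),\qquad \pi^i_{[1,t]}=K_1(\{i\}).$$
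The intervals with positive penalty are the *windows* of item type $i$. A set of orders *hits* a window if it has an order in one of its periods, and *misses* it otherwise.

A *plan* consists of a set $O$ of open orders and a subset $P_i\subseteq O$ for each $i$. Its cost is $F+I+\Pi$, where
$$F=\sum_{p\in O}a_p,\qquad I=\sum_i\sum_{p\in P_i}w_ib_{j(p)},\qquad \Pi=\sum_i\ \sum_{W\text{ missed by }P_i}\pi^i_W .$$
Given $O$, the best $P_i$ is found by a shortest path computation, because penalties add over the intervals between consecutive orders. Let $H_0=\sum_{(i,t)\in\mathcal D}H^i_{tt}$, and let OPT be the optimal cost of the JRP.

**Lemma 1** *Every plan yields a JRP solution of cost at most $F+I+\Pi+H_0$. Conversely, some plan $(O^*,(P_i^*))$ with at most one order per period satisfies $F^*+I^*+\Pi^*+H_0\le(1+\eta)\mathrm{OPT}$.*

*Proof* Suppose the last order of $P_i$ up to time $t$ is in period $s$. The missed windows ending at $t$ then have total penalty $H^i_{st}-H^i_{tt}$. If there is no such order, we order $i$ in period 1. The penalty of $[1,t]$ pays for this, and the other penalties pay $H^i_{1t}-H^i_{tt}$. By subadditivity, the remaining setup costs are at most $F+I$.

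For the converse, take an optimal solution, and for each of its orders choose a piece that attains the minimum defining $g_s$. Rounding the slope raises its cost by a factor of at most $1+\eta$. □

### 2.2 Linear Programming Relaxation

We use the constants
$$\gamma=0.935,\quad \alpha=0.632,\quad \beta=0.577,\quad q=0.4231,\quad \kappa=1.05,\quad \rho=3.213 .$$
For a vector indexed by periods or by orders, we write $x(W)$ for its sum over the window $W$ and $|x|$ for its total. The following program relaxes the choice of a plan and gives a different weight to each of the three costs.

$$\begin{aligned}
\text{minimize}\quad&\gamma\sum_p a_py_p+\alpha\sum_{i,p}w_ib_{j(p)}z^i_p+\beta\sum_{i,W}\pi^i_Wu^i_W&&\text{(P)}\\
\text{subject to}\quad&z^i(W)+u^i_W\ge1,\quad u^i_W\ge0&&\text{for all }i\text{ and windows }W\text{ of }i,\\
&0\le z^i_p\le y_p\le1&&\text{for all }i\text{ and }p.
\end{aligned}$$

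The program has polynomial size, and its value is at most $\gamma F^*+\alpha I^*+\beta\Pi^*$.

### 2.3 Dynamic Programming Formulation

Let $O$ be a set of orders with at most one per period. We fix an item type $i$ and omit its index. The *level* $\ell(W)$ of a window is the least mode of an order of $O$ in $W$, or $M+1$ if there is none. Put
$$c_j=(2+\gamma)w_ib_j,\qquad \delta_j=c_j-c_{j-1}.$$
The rounding of the slopes ensures that $c_{j-1}\le\delta_j/\eta$.

A *certificate* for $O$ consists of vectors $\bar x^1,\dots,\bar x^M\in\mathbb R_+^T$ and numbers $r_W\in[0,1]$. We require $r_W=0$ when $\ell(W)=M+1$, and otherwise
$$r_W\le\bar x^j(W)\qquad\text{for all }j\le\ell(W).\tag{1}$$
The *value* of the certificate is
$$U=\sum_{j=1}^M\delta_j|\bar x^j|+\sum_W\pi_W(1-r_W).\tag{2}$$
Thus $\bar x^j$ fractionally covers the windows that contain no order of mode below $j$. It may use periods in which nothing is open. Section 2.5 converts such a cover into actual orders.

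To construct certificates, define for $f\ge0$
$$\psi(f)=\max\{0,\ \kappa-(\kappa-1)\,1.01^{\lfloor100f\rfloor}\},\qquad G(f)=\int_0^f\psi .$$
The function $\psi$ is nonincreasing and right-continuous, with $\psi(0)=1$. It vanishes for $f\ge3.06$ because $1.01^{306}>21$. We have
$$G(f)+1-\psi(f)\le\kappa f,\qquad G(f)+1\le\rho .\tag{3}$$
For the first inequality, consider a step from a multiple $f$ of $0.01$ to the next. During it, $G$ grows by $0.01\psi(f)$ and $\psi$ falls by at most $0.01(\kappa-\psi(f))$. Between these multiples, the left side has slope at most 1. The second inequality follows by taking $f=3.06$ in the first.

A *$c$-packing* is a nonnegative vector $B$ on windows such that $\sum_{W\ni s}B_W\le c$ for every period $s$. Let
$$\Phi(B)=\sum_W\pi_W\,G(B_W/\pi_W).$$
This function is concave and piecewise linear, so maximizing it over packings is a linear program. All such programs are solved by one fixed deterministic algorithm.

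A *$j$-gap* is a maximal interval of periods containing no order of $O$ of mode below $j$. The windows inside $j$-gaps are exactly those of level at least $j$. Let $R\subseteq\{1,\dots,M\}$ be a set of *restart stages*, with $1\in R$. In stage $j=1,\dots,M$, do the following in each $j$-gap, using only the windows inside it.

1. If $j\in R$, let $A^j$ be a $c_{j-1}$-packing that maximizes $\Phi$. Otherwise let $A^j$ be the restriction of $B^{j-1}$.
2. Find a $\delta_j$-packing $D^j$ that maximizes $\Phi(A^j+D^j)$, and put $B^j=A^j+D^j$.
3. Let $x^j_s$ be optimal dual multipliers of the packing constraints in step 2.

Set $x^j_s=0$ outside the $j$-gaps. By induction, $B^j$ is a $c_j$-packing. Finally, define
$$\bar x^j=x^j+\sum_{k\in R,\ k>j}x^k,\qquad r_W=\psi\big(B^{\ell(W)}_W/\pi_W\big),$$
with $r_W=0$ for windows of level $M+1$.

**Lemma 2** *In every $j$-gap, $\delta_j|x^j|\le\Phi(B^j)-\Phi(A^j)$. Moreover, $(\bar x,r)$ is a certificate, and its value is*
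$$U^R(O)=\sum_j\delta_j|x^j|+\sum_{k\in R}c_{k-1}|x^k|+\sum_W\pi_W(1-r_W).\tag{4}$$

*Proof* By linear programming duality, $D^j$ maximizes $\Phi(A^j+D)-\sum_Wx^j(W)D_W$ over all $D\ge0$, and $\sum_Wx^j(W)D^j_W=\delta_j|x^j|$. Comparing with $D=0$ proves the first claim. Taking the right derivative in $D_W$ gives
$$x^j(W)\ge\psi(B^j_W/\pi_W).$$

Let $\ell(W)\le M$, and let $k$ be the last restart stage up to $\ell(W)$. The value $B^j_W$ does not decrease from stage $k$ to stage $\ell(W)$. Hence $x^j(W)\ge r_W$ for $k\le j\le\ell(W)$. For $j<k$ we have $\bar x^j\ge x^k$. This proves (1), and substitution in (2) gives (4). □

Let $L=2\eta^{-3}$. For $\sigma=0,\dots,L-1$, let $R_\sigma$ consist of stage 1 and all stages congruent to $\sigma$ modulo $L$.

**Lemma 3** *For $R=R_\sigma$, one can minimize*
$$\sum_{p\in O}a_p+q\sum_iU_i^{R}(O)\tag{5}$$
*in polynomial time over all sets $O$ with at most one order per period.*

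*Proof* A *state* $\tau$ consists of a stage $j$ and nested intervals $\Gamma_k\supseteq\dots\supseteq\Gamma_j$, where $k$ is the last restart stage up to $j$. It represents a $j$-gap together with the gaps that have contained it since the restart. There are at most $MT^{2L}$ states.

For every item type, the state determines $B^j$ and $x^j$ within $\Gamma_j$. They are computed by at most $L+1$ successive linear programs, which takes polynomial time since $L$ is constant. Let $e(\tau)$ be $q$ times the contribution of this stage and gap to the first two sums of (4), added over all item types. For an interval $\Gamma\subseteq\Gamma_j$, let
$$h(\tau,\Gamma)=q\sum_i\sum_{W\subseteq\Gamma}\pi^i_W\big(1-\psi(B^{i,j}_W/\pi^i_W)\big).$$

Suppose that mode $j$ is opened in the periods $Q\subseteq\Gamma_j$. The maximal intervals of $\Gamma_j\setminus Q$ are then $(j+1)$-gaps. The windows of level $j$ in $\Gamma_j$ are those contained in none of them. The least remaining cost in state $\tau$ therefore satisfies
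$$J(\tau)=e(\tau)+h(\tau,\Gamma_j)+\min_{Q}\Big\{\sum_{s\in Q}a_{(s,j)}+\sum_{\Gamma}\big[J(\tau\circ\Gamma)-h(\tau,\Gamma)\big]\Big\}.$$
Here $Q$ uses only periods in which mode $j$ is available, and $\Gamma$ runs over the maximal intervals of $\Gamma_j\setminus Q$. The state $\tau\circ\Gamma$ belongs to stage $j+1$. It appends $\Gamma$ to the chain, or consists of $\Gamma$ alone if $j+1\in R$. For $j=M$, we replace $J(\tau\circ\Gamma)$ by $q\sum_i\sum_{W\subseteq\Gamma}\pi^i_W$.

The minimization over $Q$ is a shortest path problem in an acyclic graph whose arcs join consecutive elements of $Q$. The minimum of (5) is the value of $J$ at stage 1 with the interval $[1,T]$. □

### 2.4 Algorithm

**Algorithm 1** (cardinality JRP)

1. For each $\sigma$, minimize (5) with $R=R_\sigma$. Let $O$ attain the smallest of these minima.
2. Find an optimal solution $(y,z,u)$ of (P).
3. Form $O'$ by including each order $p$ independently with probability $\gamma y_p$.
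4. Open $O\cup O'$, and compute the best $P_i\subseteq O\cup O'$ for every $i$.
5. Convert this plan into a JRP solution by Lemma 1.

The set $O$ does not depend on the random sample.

### 2.5 Analysis

We first show that a good plan has cheap certificates.

**Lemma 4** *Fix an item type, a set $O$ with at most one order per period, and a subset $P\subseteq O$. Let*
$$\Lambda=\kappa\sum_{p\in P}c_{j(p)}+\rho\sum_{W\text{ missed by }P}\pi_W .$$
*The average of $U^{R_\sigma}(O)$ over $\sigma$ is at most $(1+\eta)\Lambda$.*

*Proof* First consider any restart set $R$, and put $B^0=0$. In each $j$-gap we have $\Phi(A^j)\ge\Phi(B^{j-1})$, since the restriction of $B^{j-1}$ is a $c_{j-1}$-packing. The inequalities of Lemma 2 therefore telescope, window by window, to
$$\sum_j\delta_j|x^j|\le\sum_W\pi_WG(\bar B_W/\pi_W),\qquad\text{where }\bar B_W=B_W^{\min\{\ell(W),M\}}.$$
Add $\sum_W\pi_W(1-r_W)$ to both sides. By (3), a window missed by $P$ contributes at most $\rho\pi_W$ to the right side. A window hit by $P$ has level at most $M$ and contributes at most $\kappa\bar B_W$.

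Let $p\in P$ have mode $j$. Every window hit by $p$ has level at most $j$. Divide the stages $1,\dots,j$ into blocks, beginning a new block at each restart. If $\ell(W)$ lies in the block $[k,k']$, then
$$\bar B_W=A^k_W+D^k_W+\dots+D^{\ell(W)}_W.$$
By the packing constraints in the period of $p$, these values sum to at most $c_{k'}$ over such windows hit by $p$. Summing over the blocks gives
$$\sum_{W\text{ hit by }p}\bar B_W\le c_j+\sum_{k\in R,\ k\le j}c_{k-1}.$$
Let $n_k$ be the number of orders in $P$ of mode at least $k$. We have shown that
$$\sum_j\delta_j|x^j|+\sum_W\pi_W(1-r_W)\le\Lambda+\kappa\sum_{k\in R}c_{k-1}n_k.\tag{6}$$

When $k$ is a restart stage, the vector $x^k$ does not depend on the rest of $R$. Call it $\hat x^k$. By (4) and (6),
$$U^R(O)\le\Lambda+\sum_{k\in R}c_{k-1}\big(\kappa n_k+|\hat x^k|\big).\tag{7}$$
Since $c_{k-1}\le\delta_k/\eta$ and $\sum_k\delta_kn_k=\sum_{p\in P}c_{j(p)}$, we have $\kappa\sum_{k=1}^Mc_{k-1}n_k\le\Lambda/\eta$. Now apply (6) with every stage a restart stage. This gives $\sum_k\delta_k|\hat x^k|\le(1+\eta^{-1})\Lambda$, and hence
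$$\sum_{k=1}^Mc_{k-1}\big(\kappa n_k+|\hat x^k|\big)\le(2\eta^{-1}+\eta^{-2})\Lambda\le L\eta\Lambda .$$
The term $k=1$ is zero, and every other stage lies in exactly one $R_\sigma$. Averaging (7) completes the proof. □

It remains to bound the cost of an item type in step 4. For the next four lemmas, fix the item type, the set $O$ and a certificate $(\bar x,r)$.

Rank the orders of $O$ by increasing mode, breaking ties by period. The *leader* of an interval that contains an order of $O$ is its first order in this ranking. A family of windows with leaders is *sparse* if no member contains the leader of another.

**Lemma 5** *Let $\mathcal E$ be a family of windows of level at most $M$. There is a vector $\zeta\in\mathbb R^O_+$ with $\zeta(W)\ge r_W$ for all $W\in\mathcal E$, and for each $j$ there is a sparse family $\mathcal E_j\subseteq\mathcal E$ of windows of level at least $j$, such that*
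$$\sum_{p:\,j(p)\ge j}\zeta_p\le\sum_{W\in\mathcal E_j}r_W .$$

*Proof* Start with $\zeta_p=1$ for all $p$. Process the orders in reverse ranking, and lower each $\zeta_p$ as far as nonnegativity and the constraints allow. If $\zeta_p$ stays positive, some $W_p\in\mathcal E$ containing $p$ has $\zeta(W_p)=r_{W_p}\le1$. Unprocessed orders still have value 1, so $W_p$ contains none of them. Thus $p$ is the leader of $W_p$, and this constraint stays tight.

For a given $j$, scan the orders with $j(p)\ge j$ and $\zeta_p>0$ in ranking order. Add $W_p$ to $\mathcal E_j$ unless $p$ lies in a window already added. A window in $\mathcal E_j$ contains no later leader, by this rule. It contains no earlier leader, by the definition of its own leader. Hence $\mathcal E_j$ is sparse. Its windows are tight and together contain all the scanned orders, which gives the inequality. □

We next select a well-spaced subset of a Poisson process of rate $\gamma$ on the real line. From the current point $\xi$, move to the last Poisson point in $(\xi+\frac12,\xi+1]$. If there is none, move to the first Poisson point after $\xi+1$. The points reached are called *kept*, and an interval is *empty* if it contains no kept point.

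We start the walk far to the left, and take all probabilities and expectations in the limit as the starting point tends to $-\infty$. This is harmless, because we use only finitely many such quantities and the cost being bounded does not depend on the starting point.

**Lemma 6** *The kept points have the following properties.*

- *(a) An interval of length $v$ contains at most $\alpha v$ kept points in expectation.*
- *(b) A given unit interval is empty with probability at most $q$.*
- *(c) Let an interval of length $v$ lie inside a given unit interval. With probability at most $\beta(1-v)$, the first is empty and the second is not.*
- *(d) A given point lies in some empty closed unit interval with probability at most $(1+\gamma)q$.*

*Proof* Each step inspects only a part of the line that earlier steps have not inspected. The step lengths are therefore independent copies of a random variable $X$. This variable has density $\gamma e^{-\gamma(1-x)}$ on $(\frac12,1]$. With the remaining probability $e^{-\gamma/2}$, it equals 1 plus an exponential variable of rate $\gamma$. Consequently,
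$$\mu:=\mathbb EX=1-\frac1\gamma+e^{-\gamma/2}\Big(\frac2\gamma+\frac12\Big)=1.58401\ldots$$

By the renewal theorem, the kept points have intensity $1/\mu<\alpha$, which proves (a). Also, an interval of length $v$ is empty with probability $\varphi(v)=\mathbb E(X-v)^+/\mu$. In particular,
$$\varphi(1)=\frac{e^{-\gamma/2}}{\gamma\mu}=0.42305\ldots,$$
which proves (b). The function $\varphi$ is convex and $\varphi(0)=1$, so
$$\varphi(v)-\varphi(1)\le(1-\varphi(1))(1-v)\le\beta(1-v).$$
This proves (c). In (d), the step that covers the given point must be longer than 1. This has probability $\mathbb E[X\mathbf 1_{X>1}]/\mu=(1+\gamma)\varphi(1)$. □

Now lay out the item type's values $z_p$ from (P) as consecutive segments of the real line, in order of period. Assign the two remaining half-lines to dummy periods $0$ and $T+1$. For an interval of periods $W$, let $\langle W\rangle$ be the corresponding closed interval of the line. For a window, $\langle W\rangle$ has length $z(W)$.

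Short windows must be extended to unit length before Lemma 6 can be used. The next lemma chooses the extensions to fit the orders in $O$.

**Lemma 7** *There are closed intervals $\widetilde W\supseteq\langle W\rangle$ of length $\max\{1,z(W)\}$, and a unit interval $V_s$ for each period $s$, with the following property. If two windows $W$ and $W'$ contain $s$, the leader of $W$ is in a period before $s$, and the leader of $W'$ is in a period after $s$, then $V_s\subseteq\widetilde W\cup\widetilde W'$.*

*Proof* Build a tree of intervals with root $\{0,\dots,T+1\}$. Split a node at the period of its leader, if it has one. Its children are the nonempty parts before and after that period. Any period adjacent to a node then holds an order that is ranked ahead of all orders in the node.

Call a node $\Gamma$ *long* if $\langle\Gamma\rangle$ has length at least 1. The root is long. For a window or single period $W$, let $\Gamma(W)$ be the smallest long node containing it.

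If $z(W)\ge1$, put $\widetilde W=\langle W\rangle$. Otherwise choose a unit interval with $\langle W\rangle\subseteq\widetilde W\subseteq\langle\Gamma(W)\rangle$, subject to one rule. If $W$ lies in the left or right child of $\Gamma(W)$, place $\widetilde W$ at the left or right end of $\langle\Gamma(W)\rangle$, respectively. This is possible because that child is not long.

Fix $s$, let $\Gamma=\Gamma(s)$, and let $W$ and $W'$ be as in the statement. If $W\subseteq\Gamma$, then $\Gamma(W)=\Gamma$. If $W\not\subseteq\Gamma$, then $W$ contains the period just before $\Gamma$. Otherwise it would contain the period just after $\Gamma$, whose order is ranked ahead of every order of $W$ in a period before $s$. The symmetric statements hold for $W'$.

Suppose first that $\Gamma$ has no leader or is split at $s$. Then neither window lies inside $\Gamma$, so together they cover $\Gamma$. Any unit interval in $\langle\Gamma\rangle$ serves as $V_s$.

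Otherwise, by symmetry, assume that $s$ lies in the right child of $\Gamma$. This child is not long, so the right endpoint $e$ of $\langle\Gamma\rangle$ is finite. Put $V_s=[e-1,e]$, which contains $\langle s\rangle$.

- If $W\not\subseteq\Gamma$, then $\widetilde W$ reaches the left end of $\langle\Gamma\rangle$. If $W\subseteq\Gamma$, then $\widetilde W$ is a subinterval of $\langle\Gamma\rangle$ of length at least 1. In both cases it begins at or before $e-1$.
- If $W'\not\subseteq\Gamma$, then $\widetilde W'$ reaches $e$. If $W'\subseteq\Gamma$, then $W'$ avoids the leader of $\Gamma$ and lies in the right child, so $\widetilde W'=V_s$.

Both $\widetilde W$ and $\widetilde W'$ contain $\langle s\rangle$, so their union contains $V_s$. □

We can now bound the cost of one item type.

**Lemma 8** *If $O$ has a certificate of value $U$ for item type $i$, then the expected contribution of $i$ to $I+\Pi$ in step 4 is at most*
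$$\alpha\sum_pw_ib_{j(p)}z_p+\beta\sum_W\pi_Wu_W+qU .$$

*Proof* The segment of order $p$ contains a Poisson point with probability $1-e^{-\gamma z_p}\le\gamma y_p$, independently of the other segments. We may therefore couple the process with $O'$ so that every such order belongs to $O'$. Since step 4 is optimal, it suffices to exhibit one choice of orders with the stated expected cost.

First take every order whose segment contains a kept point. By Lemma 6(a), their expected cost is at most the first term.

Call a window $W$ *exposed* if $\widetilde W$ is empty. If a window is not exposed but is missed by the orders just taken, then $\langle W\rangle$ is empty and $\widetilde W$ is not. This requires $z(W)<1$. By Lemma 6(c), it has probability at most $\beta(1-z(W))\le\beta u_W$. The second term therefore pays for these windows.

We handle the exposed windows with $O$. Apply Lemma 5 to the exposed windows of level at most $M$. Let $m_j(s)$ be the number of windows in $\mathcal E_j$ that contain $s$. By (1),
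$$\sum_pw_ib_{j(p)}\zeta_p=w_i\sum_j(b_j-b_{j-1})\sum_{p:\,j(p)\ge j}\zeta_p\le w_i\sum_j(b_j-b_{j-1})\sum_s\bar x^j_s\,m_j(s).\tag{8}$$

Suppose two windows contain $s$ and both have leaders in periods at or before $s$. Then one of them contains the leader of the other. The same holds for leaders at or after $s$. Sparseness thus gives $m_j(s)\le2$, and equality requires one leader strictly on each side of $s$.

If $m_j(s)\ge1$, the left endpoint of $\langle s\rangle$ lies in an empty closed unit interval. If $m_j(s)=2$, then $V_s$ is empty by Lemma 7. Parts (d) and (b) of Lemma 6 give
$$\mathbb E\,m_j(s)\le(1+\gamma)q+q=(2+\gamma)q.$$
The expectation of (8) is therefore at most $q\sum_j\delta_j|\bar x^j|$. Each window is exposed with probability at most $q$, so
$$\mathbb E\Big[\sum_pw_ib_{j(p)}\zeta_p+\sum_{W\text{ exposed}}\pi_W(1-r_W)\Big]\le qU.\tag{9}$$

Finally, consider the constraints $\zeta(W)+v_W\ge1$ for exposed $W$, with $\zeta,v\ge0$. They are satisfied by our $\zeta$ and $v_W=1-r_W$. Their matrix is an interval matrix with identity columns appended, so it is totally unimodular. Hence some subset of $O$ has cost, including the penalties of the exposed windows that it misses, at most the quantity in brackets in (9). Adding this subset completes the choice. □

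Combining the bounds for the two sets of orders gives our main result.

**Theorem 1** *Algorithm 1 runs in polynomial time and returns a feasible solution of expected cost at most $1.94\cdot\mathrm{OPT}$ for the model of Section 2.1. In particular, it is a randomized 1.94-approximation algorithm for the cardinality JRP.*

*Proof* Feasibility and the running time follow from Lemmas 1 and 3. The expected opening cost of $O'$ is $\gamma\sum_pa_py_p$. By Lemmas 2 and 8, the expected cost of the plan is therefore at most the value of (P) plus the minimum found in step 1.

Apply Lemma 4 to $O^*$ and each $P_i^*$, and sum over $i$. For some $\sigma$, the value of (5) at $O^*$ is at most
$$F^*+(1+\eta)\,q\,\big(\kappa(2+\gamma)I^*+\rho\Pi^*\big).$$
The expected cost of the plan is thus at most
$$(1+\eta)\Big[(1+\gamma)F^*+\big(\alpha+q\kappa(2+\gamma)\big)I^*+(\beta+q\rho)\Pi^*\Big].$$
The three coefficients inside the brackets are $1.935$, $1.9358\ldots$ and $1.9364\ldots$. By Lemma 1, the solution has expected cost at most $1.937(1+\eta)^2\,\mathrm{OPT}\le1.938\cdot\mathrm{OPT}$. □

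The theorem also holds when each $g_s$ is a nondecreasing concave function with $g_s(0)=0$ that is available only through evaluation. Interpolate it linearly at 0 and at the points $1.001^m\min_iw_i$, $m\ge0$, until they exceed $\sum_iw_i$. This changes every setup cost by a factor of at most $1.001$, and $1.001\cdot1.938<1.94$.

## 3 Decomposable Joint Replenishment Problem

### 3.1 Model

We keep the holding costs of Section 2.1. The setup cost is now one monotone submodular function $K$ for all periods, with $K(\emptyset)=0$, given by a value oracle. The item types are partitioned into known categories $C_1,\dots,C_k$, where $k\ge3$. We assume one of the following.

- (i) $K(S)$ depends only on the numbers $|S\cap C_c|$. In this case put $w_i=1$.
- (ii) For nonempty $S$, we have $K(S)=f(w(S\cap C_1),\dots,w(S\cap C_k))$ for known positive weights. The function $f$ is nonnegative, nondecreasing and twice continuously differentiable, and all its second partial derivatives are nonpositive.

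Case (ii) is the model of Levi et al. (2026). Following their definition of levels, for nonempty $S$ let
$$\lambda_c(S)=\frac{K(S\cup\{i^*\})-K(S)}{w_{i^*}},$$
where $i^*$ is a lightest member of $C_c\setminus S$. Put $\lambda_c(S)=0$ if $C_c\subseteq S$. For $i\in C_c$, define the *price* $p_i(S)=w_i\lambda_c(S)$. Then
$$K(S\cup S')\le K(S)+\sum_{i\in S'}p_i(S),\qquad\sum_{i\in S}p_i(S)\le K(S).\tag{10}$$

For the first inequality, the marginal cost of $i$ at $S$ is at most $p_i(S)$, by symmetry in case (i) and by coordinatewise concavity in case (ii). Submodularity does the rest. For the second, in case (i) we have $p_i(S)\le K(S)-K(S\setminus\{i\})$, and these differences sum to at most $K(S)$. In case (ii), we have $\lambda_c(S)\le\partial_cf(v)$ at the weight vector $v$ of $S$, and $v\cdot\nabla f(v)\le f(v)$ by concavity along the ray through $v$.

We use two published results. First, the natural relaxation can be solved in polynomial time, with polynomial support (Cheung et al. (2016), Section 2.2). It minimizes $\sum K(S)y^S_s+\sum H^i_{st}x^i_{st}$ over $x,y\ge0$, subject to $\sum_{s\le t}x^i_{st}=1$ and $x^i_{st}\le\sum_{S\ni i}y^S_s$. We write LP for its value. Second, we use the rounding result by which Bosman and Olver (2020, Sections 3 and 5) prove their Theorem 1.2.

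**Lemma 9 (Bosman and Olver)** *Consider at most $T'\ge3$ periods, a monotone submodular $K$ with $K(\emptyset)=0$, and a collection of intervals for each item type. Suppose $y\ge0$ satisfies $\sum_{s\in W}\sum_{S\ni i}y^S_s\ge1$ for every interval $W$ of every item type $i$. Then one can find in polynomial time orders that include each item type in each of its intervals, at cost $O(\log\log T')\sum K(S)y^S_s$.*

### 3.2 Algorithm and Analysis

We remove the holding costs by the median rule of Nagarajan and Shi (2016). We then separate cost scales and cut the horizon, as Bosman and Olver do to obtain $N^2$ periods. The prices in (10) allow us to obtain $k^2$ periods instead.

**Theorem 2** *Under assumption (i) or (ii), the submodular JRP has a polynomial-time $O(\log\log k)$-approximation algorithm.*

*Proof* Item types with $K(\{i\})=0$ can be ordered in every period for free, so we remove them. Solve the relaxation, and call a nonempty set $S$ a *support set* if some $y^S_s$ is positive. For each demand $(i,t)$, let $s$ be the latest period with $\sum_{s'=s}^tx^i_{s't}\ge\frac12$. Serving the demand anywhere in $[s,t]$ costs at most twice its fractional holding cost.

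*Pieces.* For each $i$, lay out the values $y^S_s$ with $S\ni i$ on a line in order of period. Cut the line into *pieces* of length $\frac14$, discarding the remainder. The *span* of a piece is the smallest interval containing the periods that contribute positive length to it. Every interval $[s,t]$ above contains a span. It therefore suffices to order each item type in the span of each of its pieces.

Give each piece a budget equal to 16 times the integral of $p_i(S)$ over it. By (10), the budgets total at most $16\,\mathrm{LP}$. Call a set $S$ *good* for a piece if $p_i(S)$ is at most its budget. If a good set is ordered within the span, the budget pays for adding $i$ to it. By Markov's inequality, sets that are not good occupy length at most $\frac1{16}$ of the piece.

The *scale* of a piece is the least integer $m$ such that sets of cost at most $k^m$ occupy length at least $\frac18$ of it. In a piece of scale $m$, sets of cost above $k^{m-1}$ occupy length more than $\frac18$. Good sets of cost at most $k^m$ occupy length at least $\frac1{16}$.

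*Cutting the horizon.* Fix a scale $m$ that occurs. Accumulate, in order of period, the values $y^S_s$ with $K(S)>k^{m-1}$, and let $Y_m$ be their total. *Mark* each period in which the running sum reaches a new positive multiple of $\frac18$. At most $8Y_m$ periods are marked, and every span of scale $m$ contains one. Call every $k^2$-th marked period a *break*.

In each marked period and for each category $c$, order a support set that minimizes $\lambda_c$ among those of cost at most $k^{m-2}$, if there is one. At each break, do the same with the bound $k^m$. These orders cost at most $16k^{m-1}Y_m$. A geometric sum gives $\sum_mk^{m-1}Y_m\le2\,\mathrm{LP}$, so over all scales they cost at most $32\,\mathrm{LP}$.

These orders provide a good set for every piece of scale $m$ whose span contains a break. They also provide one for every piece of scale $m$ that has a good support set of cost at most $k^{m-2}$. We serve all such pieces from their budgets.

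*The remaining pieces.* The span of a remaining piece of scale $m$ lies in a maximal stretch of periods without a break. Sets with $k^{m-2}<K(S)\le k^m$ occupy length at least $\frac1{16}$ of this piece.

For each such stretch, form an instance on its fewer than $k^2$ marked periods, with the remaining spans as intervals. For every period $s$ in the stretch and every set $S$ in this cost range, assign weight $16y^S_s$ to $S$ in the nearest marked period at or before $s$. Do the same in the nearest marked period at or after $s$. Use only periods of the stretch. A span that contains $s$ also contains one of these two periods, so the resulting weights satisfy the hypothesis of Lemma 9.

Each set lies in the cost range of at most two scales. The fractional costs of all these instances therefore total at most $64\,\mathrm{LP}$. Lemma 9 serves the remaining pieces at cost $O(\log\log k)\,\mathrm{LP}$. Finally, merging the orders within each period does not increase the cost. □

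## 4 Conclusion

The cardinality JRP has a randomized approximation ratio below two, even with item weights and setup costs that vary over time. For the stationary costs of Section 3, the ratio grows at most doubly logarithmically in the number of categories.

Theorem 1 compares the algorithm with an optimal integral solution, so it does not bound the integrality gap of the natural relaxation. It would be useful to determine that gap, and to obtain a ratio below two with a practical running time. Another question is whether concave setup costs are any harder to approximate than additive ones.
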